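# Beyond RM²: The Message Complexity of Almost All Counting Workloads under Shuffle Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many messages must a user send so that a workload of counting queries can be answered accurately under shuffle differential privacy? The RM² mechanism needs $1+o(1)$ on small domains, and a second round extends this to one-dimensional range queries on large domains. We answer the question, up to constant factors, for almost every workload of $Q$ queries on a domain of size $B$ with $n$ users. We assume $\log n\le Q\le n^{1/4}$, $n\log n\le B\le 2^n$, constant $\varepsilon\le1$, and inverse-polynomial $\delta\le 1/n$. The answer is
$$k^*=\min\{Q/\log n,\ \log(B/n)\}.$$
With $O(k^*)$ messages per user on average, error $O(\sqrt Q\log n)$ is achievable. With $k$ messages, where $1\le k\le ck^*$ for a constant $c>0$, the optimal error is $\Theta(\sqrt{nk^*/k})$. The lower bound allows any number of rounds, any message length and any analyzer. Privacy is required against the analyzer only, and the protocol matching the term $\log(B/n)$ lets one user see the data. For one-round protocols with an additive analyzer, such as RM², we show that RMS error $o(\sqrt n)$ takes $\Omega(\min\{Q/\log n,B/n\})$ messages.

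## 1 Introduction

Differential privacy (DP) [12] is studied under several trust assumptions.

- In *central-DP*, a curator holds the data. It can answer any $Q$ counting queries with error $\tilde O(\sqrt Q)$.
- In *local-DP*, every user protects her own report. Even one counting query on $n$ users then has error $\Omega(\sqrt n)$.
- In *shuffle-DP* [5, 7], messages are anonymized before the analyzer reads them. This often recovers central-DP accuracy. The main cost is the number of messages that must be shuffled.

Luo, Yu, Dong, Xu, Yang and Yi [20] showed that this cost can be very low. Their mechanism RM² runs the matrix mechanism [18] with one real message per user, and makes the noise messages carry the structure of the queries. The noise must cover each of the $B$ domain elements, however, so the overhead per user grows at least like $B/n$.

For two workloads, this overhead is known to be avoidable. Hashing removes it for frequency estimation [19], and an extra round of *domain reduction* removes it for one-dimensional range queries [20]. One may hope that some combination of hashing, interaction and better decoding works in general. The length of the input is no obstacle, since a record has only $O(\log n)$ bits when $B=n^{O(1)}$.

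We show that this hope fails for almost every workload, and we determine the true cost.

### 1.1 Our Contributions

Throughout, $n$ is sufficiently large, $\varepsilon\in(0,1]$ is a constant, $\delta=n^{-\Theta(1)}$, and
$$\delta\le 1/n,\qquad \log n\le Q\le n^{1/4},\qquad n\log n\le B\le 2^n. \tag{1}$$
*Almost every* workload means all but an $e^{-\Omega(\sqrt n)}$ fraction of the matrices $W\in\{0,1\}^{Q\times B}$. A protocol may be tailored to $W$. Message counts are expectations, averaged over the users. Error is the normalized $\ell_2$ error defined in Section 2.3.

**Theorem 1.1.** *Let $k^*=\min\{Q/\log n,\log(B/n)\}$. Under (1), there is a constant $c>0$ such that:*

1. *Every workload has an $(\varepsilon,\delta)$-shuffle-DP protocol with $O(k^*)$ messages per user and error $O(\sqrt Q\log n)$.*
2. *For almost every workload and all $1\le k\le ck^*$, the optimal error of an $(\varepsilon,\delta)$-shuffle-DP protocol with at most $k$ messages per user, in any number of rounds, is $\Theta(\sqrt{nk^*/k})$.*

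For example, take $B=n^{1.01}$ and $Q=\log^2n$. The central-DP error is polylogarithmic. Yet for almost every workload, $O(1)$ messages give error $\Omega(\sqrt{n\log n})$, and error $o(\sqrt n)$ takes $\Theta(\log n)$ messages.

Our contributions are organized as follows.

1. Section 3 gives the matching protocols, which are simple combinations of known ideas. They give one user a special role, and they do not protect the other users against her.
2. Section 4 contains the main technique. We draw many explanations of one transcript and *recombine* them. If there are few messages, many recombinations are valid. An accurate protocol then imposes more linear relations on the columns of $W$ than a typical matrix can satisfy.
3. Section 5 proves Theorem 1.1 and the refinements in Table 1. In particular, the $B/n$ overhead of RM² is necessary for one-round additive protocols, unless they pay $\Omega(Q/\log n)$ messages.

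| Protocols | Necessary | Sufficient |
|---|---|---|
| All | $\Omega(k^*)$ | $O(k^*)$ |
| All, when $Q=n^{o(1)}$, $Q=\omega(\log n)$ and $Q=o(\log n\log\frac Bn)$ | $(1-o(1))\frac Q{\log n}$ | $(1+o(1))\frac Q{\log n}$ |
| $O(1)$ rounds, message alphabet of size at most $n$ | $\Omega(\min\{\frac Q{\log n},(\frac Bn)^{\Omega(1)}\})$ | $O(\frac Q{\log n})$ |
| One round, additive analyzer | $\Omega(\min\{\frac Q{\log n},\frac Bn\})$ | $O(\min\{\frac Q{\log n},\frac Bn\log n\})$ |

*Table 1. Messages per user for RMS error $o(\sqrt n)$ on almost every workload, under (1).*

The hard workloads are obtained by counting. We prove no lower bound for a specific workload such as range queries.

### 1.2 Related Work

Protocols with $1+o(1)$ messages are known for summation [14], frequency estimation [19] and structured query strategies [20]. Range queries can be answered with polylogarithmically many messages [13]. Ishai et al. [16] showed how to agree on secret keys through a shuffler. Building on this, Beimel et al. [4] showed that two rounds suffice for any central-DP mechanism when the number of messages is unrestricted.

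Lower bounds are known for single-message protocols [2, 13]. For one-round protocols with several messages, they are known for selection and parity learning [6], and for finding a common element of a huge domain [4]. Cheu and Ullman [8] bound the number of users needed by robust one-round protocols, rather than the number of messages.

The closest result is due to Asi et al. [1]. For one-round protocols that are unbiased or sum their messages, optimal mean estimation of $Q$-dimensional unit vectors needs $\Omega(\min\{n\varepsilon^2,Q\}/\log n)$ messages. Their argument uses a packing of $2^{\Omega(Q)}$ possible inputs, and gives only a constant on a domain of polynomial size. To our knowledge, no superconstant message lower bound was known for a workload with $Q\le n^{1/4}$ and $B=n^{O(1)}$, even in one round.

The expression $k^*$ has a counterpart in data structures. Ko [17] proved that answering $B$ random linear queries on a vector in $\mathbb F_2^Q$, with $n$ bits of space, takes $\Omega(\min\{Q/\log n,\log(B/n)\})$ probes. We know of no reduction between that theorem and ours, and the proofs differ. We credit the standard tools in our proof where they are used.

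## 2 Preliminaries

### 2.1 Notation

User $i$ holds $v_i\in[B]\cup\{\perp\}$, and $x\in\mathbb N^B$ is the histogram of the inputs other than $\perp$. We write $\log$ for the binary logarithm and measure entropy in nats. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.

### 2.2 Differential Privacy

We use the interactive shuffle model of [4], with a variable number of messages. There are public coins $\omega$, which include the analyzer's coins. The *state* $U_i$ of user $i$ consists of her input and her private coins.

In each round, user $i$ sends a multiset of messages determined by $i$, $U_i$, $\omega$ and the outputs of all earlier rounds. The shuffler outputs the union of these multisets. The number of rounds and the coin spaces are finite, but we place no bound on them.

A *cell* is a pair (round, message). Let $R_i(c)$ be the number of messages that user $i$ sends in cell $c$, and let $X=\sum_iR_i$. The *transcript* is $Y=(\omega,X)$, and the analyzer outputs a function of it. Feedback from the analyzer is free, since the users can compute it from the transcript so far.

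The protocol is *$(\varepsilon,\delta)$-shuffle-DP*, or *private*, if
$$\Pr[Y\in E\mid v]\le e^\varepsilon\Pr[Y\in E\mid v']+\delta$$
for every event $E$ and all datasets $v,v'$ that differ in one input. We use two cost measures:
$$k=\max_v\frac1n\,\mathbb E\sum_cX_c,\qquad \kappa=\max_v\frac1n\,\mathbb E\sum_c\ln(1+X_c).$$
Here $k$ is the number of messages per user. The quantity $\kappa\le k$ discounts repeated messages.

**Lemma 2.1 (Binomial mechanism and composition [11, 12]).** *Let $\varepsilon'\le1$. Adding or subtracting $\mathrm{Bin}(m,1/2)$ noise makes an integer function of sensitivity 1 satisfy $(\varepsilon',\delta')$-DP, for some $m=O(\varepsilon'^{-2}\log(2/\delta'))$. Suppose one input affects at most $j$ of several independent $(\varepsilon',\delta')$-DP mechanisms. Then together they are $(j\varepsilon',j\delta')$-DP, and also $(O(\varepsilon'\sqrt{j\log(1/\delta'')}+j\varepsilon'^2),\,j\delta'+\delta'')$-DP for any $\delta''\in(0,1)$.*

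### 2.3 Counting Queries

The answers to a workload $W\in\{0,1\}^{Q\times B}$ are $Wx$. For an output $\hat y$, put $\mathrm{err}=\|\hat y-Wx\|/\sqrt Q$.

A protocol has *error* $\alpha$ if $\Pr[\mathrm{err}\le\alpha]\ge0.9$ on every dataset. It has *RMS error* $\alpha$ if $\mathbb E[\mathrm{err}^2]\le\alpha^2$ on every dataset, which implies error $4\alpha$. Lower bounds on error also apply to the maximum error used in [20], with failure probability $0.1$.

A one-round protocol is *additive* if its output is $b_\omega+L_\omega X$ for some vector $b_\omega$ and matrix $L_\omega$. RM² and the frequency estimator of [19] are additive.

## 3 Baseline Shuffle-DP Mechanisms

### 3.1 Answering the Queries in Blocks

The next lemma uses noise cancellation [14] together with the privacy argument of RM², which identifies the transcript with the output of a central-DP mechanism.

**Lemma 3.1.** *Let $W=LS$, where $L$ is rational and $S\in\{0,1\}^{N\times B}$ has at most $k_0$ ones per column, $1\le k_0\le n$. Then $W$ has a private one-round additive protocol with RMS error $O(\sqrt Q\log n)$ and $k_0+O(k_0^2N\log n/n)$ messages per user.*

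*Proof.* User $i$ sends the positions of the ones in column $v_i$ of $S$, or nothing if $v_i=\perp$. User 1 also draws $z\in\mathbb N^N$ and $g\in\mathbb N^Q$, with independent entries from $\mathrm{Bin}(m_1,1/2)$ and $\mathrm{Bin}(m_2,1/2)$ respectively. She sends $z_j$ copies of each message $j$, and one message containing $Lz+g$.

The analyzer outputs
$$L(Sx+z)-(Lz+g)+\mathbb Eg=Wx-g+\mathbb Eg.$$
The transcript is in bijection with the pair $(Sx+z,\ Wx-g)$. By Lemma 2.1, each part is $(\varepsilon/2,\delta/2)$-DP for some $m_1=O(k_0^2\log n)$ and $m_2=O(Q\log^2n)$. The two noises are independent, so the protocol is private. □

**Theorem 3.2.** *Every workload has private one-round additive protocols with RMS error $O(\sqrt Q\log n)$ and each of the following costs per user:*

1. *$O(Q/\log n)$ messages, from an alphabet of size at most $n$;*
2. *$\lceil(1+o(1))Q/\log n\rceil+o(1)$ messages, if $Q=n^{o(1)}$;*
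3. *$O((B/n)\log n)$ messages.*

*Proof.* Split the queries into $k_0=\lceil Q/b\rceil$ blocks of size at most $b$. Give $S$ one row for each block and each pattern of answers on that block. Then $W=LS$ for a 0-1 matrix $L$, and $N\le k_02^b$. The cost is $k_0+O(Q^32^b\log n/n)$.

For part 1, take $b=\lfloor\frac18\log n\rfloor$. Send $Lz+g$ by listing the positions of the ones in its binary representation. This uses $O(Q\log n)$ further symbols and messages, and the analyzer remains additive.

For part 2, take $b=\lfloor\log n-3\log Q-2\log\log n\rfloor$. For part 3, take $S=I$. □

### 3.2 Sending the Data to a Leader

The private channels of [4, 16] let every user send her input to one leader with $O(\log B)$ messages. We reduce this to $O(\log(B/n))$ by encrypting only a suffix of the input.

**Theorem 3.3.** *Every workload has a private four-round protocol with $O(\log(B/n))$ messages per user and RMS error $O(\sqrt Q\log n)$.*

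*Proof.* Let $N=\lceil n/\log n\rceil$. Encode each input as a bucket in $[N]$ and a suffix of $\ell=O(\log(B/n))$ bits. User 1 is the leader. She simulates $\mathrm{Bin}(m,1/2)$ dummy users in each bucket, with suffix zero. Here $m=O(\log n)$ is chosen to make the noisy bucket counts $(\varepsilon/2,\delta/4)$-DP.

1. Each real or dummy user sends a random tag together with her bucket.
2. For each tag $t$ and each $j\le\ell$, the owner of $t$ and the leader each send $(t,j,\text{a fresh random string})$. Bit $j$ of the key for $t$ records whether the owner's string is the smaller one [16].
3. Each owner sends her tag together with the XOR of her suffix and her key.
4. The leader decrypts and discards the dummies. She publishes $Wx$ through an $(\varepsilon/2,\delta/4)$-DP binomial mechanism, centered and clipped to $[0,n]$.

There are $O(n)$ tags, and each costs $O(\ell)$ messages.

Suppose first that all tags and strings are drawn without replacement. Given the first two rounds, the keys are independent and uniform. So the transcript can be simulated from the noisy bucket counts and the final output, and it is $(\varepsilon,\delta/2)$-DP.

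Now take tags and strings long enough that a repetition has probability at most $\delta/(8n^2)$. Drawing them independently adds less than $\delta/2$ to the second privacy parameter, and at most 1 to the mean squared error. □

This proof uses only $B\ge n\log n$ and $\log(Q/\delta)=O(\log n)$. Together, Theorems 3.2 and 3.3 prove part 1 of Theorem 1.1.

**Corollary 3.4.** *For $1\le k\le k^*$, every workload has a private protocol with at most $k$ messages per user and RMS error $O(\sqrt{nk^*/k})$.*

*Proof.* Use the public coins to sample $n'=\lfloor c'nk/k^*\rfloor=\Omega(n^{3/4})$ users, where $c'$ is a small constant. If $k^*=Q/\log n$, run the protocol of Theorem 3.2(1), with the other users acting as $\perp$. Otherwise run Theorem 3.3 on the sample.

The total number of messages is $O(n'k^*)+o(n)$ in the first case and $O(n'\log(B/n'))$ in the second. Both are at most $kn$ for small $c'$. After scaling by $n/n'$, each answer has mean squared error $O((n/n')^2(n'+Q\log^2n))=O(n^2/n')$. □

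## 4 The Recombination Method

Put $\Phi=2W-\mathbf 1\mathbf 1^\top\in\{\pm1\}^{Q\times B}$, and write $\Phi(b)$ for its column $b$. The lower bounds never use the input $\perp$. Thus estimating $Wx$ is equivalent to estimating
$$s=\sum_i\Phi(v_i)=2Wx-n\mathbf 1.$$
A small case shows the idea.

**Example 4.1.** Four users send one message each, and the analyzer sees $\{a,b,c,e\}$. Consider two explanations of this transcript. In the first, the users send $(a,b,c,e)$. In the second, they send $(b,a,e,c)$. Let $\xi_{i,t}$ be the input of user $i$ in explanation $t$.

Exchange the states of users 3 and 4 between the two explanations. This gives $(a,b,e,c)$ and $(b,a,c,e)$, which explain the same transcript. If the transcript determines $s$, then
$$\Phi(\xi_{3,1})+\Phi(\xi_{4,1})=\Phi(\xi_{3,2})+\Phi(\xi_{4,2}).$$
This equation involves all $Q$ queries. We found it using only the record of who sent which message. △

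### 4.1 Method Overview

Call a distribution $\pi$ on $[B]$ *spread* if $\pi(b)\le2/B$ for all $b$. For a protocol with costs $k$ and $\kappa$, define
$$\eta=\frac{1+\kappa}{\log(B/n)}+\frac{(1+k)\log n}{Q}.$$

**Theorem 4.1.** *For almost every workload, the following holds for every private protocol and every spread $\pi$. If the inputs are drawn independently from $\pi$, then*
$$\mathbb E\,\|s-\mathbb E[s\mid Y]\|^2\ \ge\ (1-O(\eta))\,nQ.$$

Ignoring the transcript and guessing $\mathbb Es$ already gives expected squared error at most $nQ$. So the transcript is nearly useless when $\eta$ is small.

The proof has four steps.

1. Each message creates only $O(1)$ nats of dependence among the users (Lemma 4.2).
2. Hence $T$ independent explanations of a transcript can be recombined in many ways, once $\ln T\gg1+\kappa$ (Lemma 4.3).
3. A random recombination then fluctuates in almost all of the $nT$ available directions (Lemma 4.4).
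4. By privacy, the explanations involve almost $nT$ distinct columns of $\Phi$, as long as $nT\ll B$. There are too few message patterns for a typical $\Phi$ to avoid these fluctuations (Lemmas 4.5 and 4.6).

The two conditions on $T$ produce the term $\log(B/n)$. The count of patterns produces the term $Q/\log n$.

For the rest of this section, the inputs are independent samples from a spread $\pi$. Thus $\omega,U_1,\dots,U_n$ are independent. Write $U=(U_1,\dots,U_n)$.

### 4.2 The Dependence Created by a Message

The conditional total correlation of the states is
$$\mathrm{TC}(F)=\sum_iH(U_i\mid F)-H(U\mid F).$$
Quantities of this kind are used to bound secret key agreement [9].

**Lemma 4.2.** $\mathrm{TC}(Y)\le3\kappa n$.

*Proof.* We have $\mathrm{TC}(\omega)=0$. Reveal the counts $X_c$ one at a time, earlier rounds first. Let $F$ be what is known before $X_c$ is revealed. Each $R_i(c)$ is a function of $(U_i,F)$, so
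$$\mathrm{TC}(F,X_c)-\mathrm{TC}(F)=H(X_c\mid F)-\sum_iI(U_i;X_c\mid F).$$

Condition on a value of $F$, and let $p=\Pr[X_c>0]$. We may assume $p>0$. If $U_i$ is such that $R_i(c)>0$, then the law of $X_c$ given $U_i$ is supported on $\{X_c>0\}$. Its divergence from the law of $X_c$ is therefore at least $\ln(1/p)$. Hence
$$\sum_iI(U_i;X_c)\ge\sum_i\Pr[R_i(c)>0]\ln\frac1p\ge p\ln\frac1p.$$

Next, bound $H(X_c)$ by its cross-entropy against the law with mass $1-p$ at $0$ and mass $p/(j(j+1))$ at each $j\ge1$. Since $-(1-p)\ln(1-p)\le p$,
$$H(X_c)\le p\ln\frac1p+\mathbb E\big[\mathbf 1_{X_c>0}\ln\big(eX_c(X_c+1)\big)\big].$$
As $ej\le(1+j)^2$, the increase in TC is at most $3\,\mathbb E\ln(1+X_c)$. Summing over the cells proves the lemma. □

### 4.3 Recombining Explanations

Fix a transcript $y=(\omega,X)$. Let $R_i^y(u_i)$ be the messages that user $i$ would send in state $u_i$ if she were shown $y$ round by round. Say that $(u_1,\dots,u_n)$ *explains* $y$ if $\sum_iR_i^y(u_i)=X$.

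By induction on the rounds, an execution with public coins $\omega$ produces $y$ exactly when its states explain $y$. So the law of $U$ given $Y=y$ is the product prior, conditioned on explaining $y$. This is the shuffle analogue of the rectangle property in communication complexity [3].

Let $T\ge2$ and $d=nT$. Given $Y=y$, draw $T$ independent samples from this posterior. They form the rows of an array $u=(u_i^t)$, whose entries are indexed by $(i,t)\in[n]\times[T]$. We use four objects derived from the array.

- The *labels* $\xi\in[B]^d$ are the inputs contained in the states $u_i^t$.
- The *pattern* $P$ is the table of vectors $R_i^y(u_i^t)$. Cells with $X_c=0$ are deleted, and the others are renamed $1,2,\dots$ in order.
- A *recombination* is a tuple $\sigma=(\sigma_1,\dots,\sigma_n)$ of permutations of $[T]$, acting by $(\sigma u)_i^t=u_i^{\sigma_i(t)}$. Let $\mathcal G$ be the set of $\sigma$ for which every row of $\sigma u$ explains $y$.
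- Let $\nu_P$ be the law of $J=(\sigma_1(1),\dots,\sigma_n(1))\in[T]^n$ for a uniform $\sigma\in\mathcal G$.

Both $\mathcal G$ and $\nu_P$ are determined by $P$ alone. They do not otherwise depend on the protocol or the workload.

**Lemma 4.3.**

1. *Each coordinate of $J\sim\nu_P$ is uniform on $[T]$.*
2. *Given $Y$, the row $(u_1^{J_1},\dots,u_n^{J_n})$ has the same law as $U$.*
3. *$\mathbb E[\,n\ln T-H(\nu_P)]\le(1+3\kappa)n$.*

*Proof.* The set $\mathcal G$ is closed under replacing every $\sigma_i$ by $\sigma_i\circ\tau$ for a common permutation $\tau$. This proves part 1. It also shows that $(\sigma_i(t))_i$ has law $\nu_P$ for every $t$. Subadditivity of entropy then gives
$$\ln|\mathcal G|\le T\,H(\nu_P). \tag{2}$$

Let $\mu_y$ be the law of the array given $y$. On arrays whose rows all explain $y$, it is proportional to $\prod_{i,t}\Pr[U_i=u_i^t]$. Hence, for $\sigma\in\mathcal G(u)$, we have $\mu_y(\sigma u)=\mu_y(u)$. Also $|\mathcal G(\sigma u)|=|\mathcal G(u)|$. So the involution $(u,\sigma)\mapsto(\sigma u,\sigma^{-1})$ preserves the joint probability $\mu_y(u)/|\mathcal G(u)|$. Thus $\sigma u$ has law $\mu_y$, and its first row gives part 2.

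Let $\bar\mu_y$ be the product of the $d$ entry marginals of $\mu_y$. It is invariant under all recombinations. For $u$ in the support of $\mu_y$, exactly a fraction $|\mathcal G(u)|/(T!)^n$ of the orbit of $u$ lies in that support. Summing orbit by orbit,
$$\sum_{u:\,\mu_y(u)>0}\bar\mu_y(u)\frac{(T!)^n}{|\mathcal G(u)|}\le1.$$
Jensen's inequality now gives
$$\mathbb E\ln|\mathcal G|\ \ge\ n\ln T!-\mathbb E\ln\frac{\mu_Y(u)}{\bar\mu_Y(u)}\ =\ n\ln T!-T\cdot\mathrm{TC}(Y).$$
Part 3 follows from (2), Lemma 4.2 and $\ln T!\ge T\ln T-T$. □

*Remark.* Resampling a hidden object from its posterior is related to the planting trick, as used for example in [21].

### 4.4 The Covariance of a Recombination

For $J\sim\nu$ on $[T]^n$, let $\chi\in\{0,1\}^d$ indicate the entries $(i,J_i)$. Define
$$K=T\cdot\mathrm{Cov}(\chi),\qquad h=\sum_\lambda\rho(\lambda-1),\qquad \rho(t)=\min\{t^2,|t|\},$$
where $\lambda$ runs over the eigenvalues of $K$. If $h\ll d$, then $K$ is close to the identity in most directions.

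**Lemma 4.4.** *Suppose that $\nu$ has uniform marginals, and let $\Delta=n\ln T-H(\nu)$. Then $\operatorname{tr}K=d-n$, the matrix $K$ has at least $n$ zero eigenvalues, and*
$$h\le n+\frac{12\,T(\Delta+n)}{\ln T}.$$

*Proof.* Let $e_i\in\mathbb R^d$ be the indicator of $(i,J_i)$ minus its mean. Let $M$ be the rank-$n$ projection onto the vectors that are constant on each user's $T$ entries. Then
$$K=I-M+D,\qquad\text{where } D=T\sum_{i\ne j}\mathbb E\,e_ie_j^\top.$$
We have $DM=0$ and $\operatorname{tr}D=0$. This gives the first two claims. It also gives $h=n+h_0$, where $h_0$ is the sum of $\rho$ over the eigenvalues of $D$.

Let $G$ be $D$ with its eigenvalues clipped to $[-1,1]$. Comparing eigenvalues,
$$\operatorname{tr}(GD)=h_0,\qquad \operatorname{tr}(G^2)\le h_0,\qquad \operatorname{tr}(G^2D)\le h_0.$$

Choose a uniformly random set $A\subseteq[n]$. Put $w=\sum_{i\in A}e_i$ and $w'=\sum_{i\notin A}e_i$. Then
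$$\mathbb E\,w'w^\top=\frac D{4T},\qquad \mathbb E\,w'w'^\top=\frac{I-M}{2T}+\frac D{4T}.$$
Let $\bar w=\mathbb E[w\mid A,J_{A^c}]$. Since $w'$ is determined by $(A,J_{A^c})$, we get
$$h_0=4T\,\mathbb E\langle\bar w,Gw'\rangle,\qquad \mathbb E\|Gw'\|^2\le\frac{3h_0}{4T}. \tag{3}$$

For $i\in A$, let $p_i$ be the conditional law of $J_i$ given $J_{A^c}$. The block of $\bar w$ for user $i$ is $p_i$ minus the uniform law, so its squared norm is at most $\|p_i\|_\infty$. The bound $H(p_i)\le\ln2+(1-\|p_i\|_\infty)\ln T$ gives
$$\|p_i\|_\infty\le\frac{\ln T-H(p_i)+1}{\ln T}.$$
For each fixed $A$,
$$\sum_{i\in A}\big(\ln T-H(J_i\mid J_{A^c})\big)\le|A|\ln T-H(J_A\mid J_{A^c})\le\Delta.$$
Hence $\mathbb E\|\bar w\|^2\le(\Delta+n)/\ln T$. Applying Cauchy–Schwarz in (3) gives $h_0^2\le12\,T\,h_0(\Delta+n)/\ln T$. □

Write $K_P$ and $h_P$ for these quantities when $\nu=\nu_P$. Lemmas 4.3 and 4.4 give
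$$\mathbb E\,h_P\le\frac{36\,(1+\kappa)\,d}{\ln T}. \tag{4}$$

For a query $q$, let $\varphi_q=(\Phi_{q,\xi_{i,t}})_{i,t}\in\{\pm1\}^d$ list its values on the labels. Then $\varphi_q^\top K_P\varphi_q$ is $T$ times the variance, over $J$, of the answer to $q$ on the recombined row. That variance is at most the mean squared deviation from $\mathbb E[s_q\mid Y]$. By Lemma 4.3(2),
$$\mathbb E\sum_q\varphi_q^\top K_P\varphi_q\le T\cdot\mathbb E\|s-\mathbb E[s\mid Y]\|^2. \tag{5}$$

### 4.5 Counting the Patterns

The next lemma is the only place where privacy is used. Let $\mathrm{rep}(\xi)$ be $d$ minus the number of distinct labels.

**Lemma 4.5.** *For a private protocol, $\mathbb E\,\mathrm{rep}(\xi)\le d(6d/B+\delta)$ and $H(\xi)\ge d(\ln B-4)$.*

*Proof.* The rows are independent given $Y$. So, given $Y$ and all other labels, $\xi_{i,t}$ has the conditional law $p_Z$ of $v_i$ given $Z=(Y,v_{-i})$.

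Privacy gives $\Pr[Z\in E\mid v_i=b]\le e\Pr[Z\in E]+\delta$. Taking $E=\{p_Z(b)>e\pi(b)\}$ yields $\mathbb E(p_Z(b)-e\pi(b))_+\le\delta\pi(b)$. Since $e\pi(b)\le6/B$, the excess mass
$$\beta_Z=\sum_b(p_Z(b)-6/B)_+$$
has expectation at most $\delta$. Thus $\xi_{i,t}$ equals another label with probability at most $6d/B+\delta$. This proves the first claim.

The elements with $p_Z(b)>12/B$ have total mass at most $2\beta_Z$. Using (1),
$$\ln B-H(v_i\mid Z)=\mathbb E\sum_bp_Z(b)\ln(Bp_Z(b))\le\ln12+2\delta\ln B\le4.$$
The second claim follows from the chain rule, since conditioning cannot increase entropy. □

A protocol is chosen after the workload, so $P$ and $\xi$ may depend on $\Phi$. We now show that this dependence is worth only about $k\ln n$ nats per entry.

**Lemma 4.6.** *Fix $T\ge2$. For each possible pattern $P$, fix a function $\Psi_P$ on $\{\pm1\}^d$ with $\mathbb E\,e^{\Psi_P(\varphi)}\le1$ for uniform $\varphi$. For all but an $e^{-n}$ fraction of workloads, every private protocol and every spread $\pi$ satisfy*
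$$\frac1{Qd}\,\mathbb E\sum_q\Psi_P(\varphi_q)\le\frac{k\ln(2n)+5}{Q}+\frac{6d}B+\delta.$$

*Proof.* Consider the patterns with $m$ messages in each row. There are at most $2^m$ choices for the nonzero counts $X_c$. Each row then assigns the $m$ messages to users, in at most $n^m$ ways. So the weights $w(P)=\frac12\,4^{-m}n^{-mT}$ sum to at most 1 over all patterns. Since $\mathbb Em\le kn$,
$$\mathbb E\ln(1/w(P))\le1+dk\ln(2n).$$

For an arbitrary pair $(P,\xi)$, define
$$F_\Phi(P,\xi)=\sum_q\Psi_P(\varphi_q)+\ln w(P)-d\ln B-Q\,\mathrm{rep}(\xi)\ln2.$$
Fix $(P,\xi)$ and choose $\Phi$ uniformly. The vectors $\varphi_q$ are independent, and each is uniform on a set of $2^{d-\mathrm{rep}(\xi)}$ sign vectors. Hence $\mathbb E_\Phi e^{\Psi_P(\varphi_q)}\le2^{\mathrm{rep}(\xi)}$, and so $\mathbb E_\Phi\sum_{P,\xi}e^{F_\Phi(P,\xi)}\le1$.

By Markov's inequality, $\sum_{P,\xi}e^{F_\Phi(P,\xi)}\le e^n$ for all but an $e^{-n}$ fraction of workloads. This condition mentions no protocol. For such a workload and any random pair $(P,\xi)$, Jensen's inequality gives
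$$\mathbb E F_\Phi(P,\xi)+H(P,\xi)\le n.$$
Now apply $H(P,\xi)\ge H(\xi)$, Lemma 4.5 and $n+1\le d$. □

*Proof of Theorem 4.1.* We claim that Lemma 4.6 applies to
$$\Psi_P(\varphi)=\frac{d-\varphi^\top K_P\varphi}{8}-\frac{h_P}2.$$
The verification follows the proof of the Hanson–Wright inequality in [22].

Let $G$ be $K_P-I$ with its eigenvalues above 1 lowered to 1. Then $K_P-I\succeq G$, $\|G\|\le1$ and $\|G\|_F^2\le h_P$. The trace of $K_P-I$ is $-n$. Since $n$ zero eigenvalues of $K_P$ contribute $n$ to $h_P$, the lowering removes at most $h_P-n$ from this trace. Hence $\operatorname{tr}G\ge-h_P$, and
$$d-\varphi^\top K_P\varphi\le h_P-(\varphi^\top G\varphi-\operatorname{tr}G).$$

For a uniformly random set $A$ of entries, let $G_A$ be the submatrix of $G$ with rows in $A$ and columns outside $A$. Then $\varphi^\top G\varphi-\operatorname{tr}G=4\,\mathbb E_A\,\varphi_A^\top G_A\varphi_{A^c}$. By convexity,
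$$\mathbb E\,e^{-(\varphi^\top G\varphi-\operatorname{tr}G)/8}\le\max_A\ \mathbb E\,e^{-\varphi_A^\top G_A\varphi_{A^c}/2}.$$

Because $\cosh t\le e^{t^2/2}$, replacing $\varphi_A$ and then $\varphi_{A^c}$ by standard Gaussian vectors can only increase the last expectation. It then equals $\prod_j(1-\tau_j^2/4)^{-1/2}$, where $\tau_j\le1$ are the singular values of $G_A$. This product is at most $e^{h_P/4}$. Since $\frac18+\frac14\le\frac12$, the claim follows.

Combining Lemma 4.6 with (4) and (5) gives
$$1-\frac{\mathbb E\|s-\mathbb E[s\mid Y]\|^2}{nQ}\le\frac{144(1+\kappa)}{\ln T}+\frac{8(k\ln(2n)+5)}Q+\frac{48d}B+8\delta.$$
Let $T$ be the largest power of two that is at most $\sqrt{B/n}$. Then $\ln T=\Theta(\log(B/n))$, $d/B\le1/T$ and $\delta\le1/\ln T$. So the right side is $O(\eta)$. □

## 5 Applications

### 5.1 The Trade-off between Messages and Error

On independent inputs with a known law, error $O(\sqrt n)$ is trivial. To prove a larger lower bound, we make the law unknown. The argument is the integration by parts behind the van Trees inequality [15].

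**Theorem 5.1.** *There is a constant $c_0>0$ such that, for almost every workload, every private protocol with $\eta\le c_0$ has error at least $c_0\sqrt{n/\eta}$.*

*Proof.* Let $\mu$ and $\Gamma$ be the mean and covariance of a uniformly random column of $\Phi$. By Hoeffding's inequality and $B/Q^2\ge\sqrt n$, almost every workload has the following property. All entries of $\mu$, and all off-diagonal entries of $\Phi\Phi^\top/B$, have magnitude at most $1/(400Q)$. This implies $\|\Gamma-I\|\le1/200$. Fix such a workload that also satisfies Theorem 4.1.

Let $a=c_1/\sqrt{\eta n}$ for a small constant $c_1\le1/4$. Since $\eta\ge1/Q$ and $Q^4\le n$, we have $a^2Q^2\le c_1^2\eta$. In particular, $aQ\le1/4$. Draw $\theta$ uniformly from $[-a,a]^Q$, and draw the inputs independently from
$$\pi_\theta(b)=\frac{1+\langle\theta,\Phi(b)-\mu\rangle}B.$$
This distribution is spread, and $\mathbb E_\theta s=n(\mu+\Gamma\theta)$.

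Let $\hat s$ be the protocol's estimate of $s$. Let $f(Y)$ be $\hat s/n-\mu$, clipped coordinatewise to $[-a,a]$. We bound $\mathbb E\langle\theta,f\rangle$ from both sides.

*Upper bound.* The score
$$z=\nabla_\theta\ln\prod_i\pi_\theta(v_i)=\sum_i\frac{\Phi(v_i)-\mu}{1+\langle\theta,\Phi(v_i)-\mu\rangle}$$
has mean zero. Each summand differs from $\Phi(v_i)-\mu$ by at most $8aQ$ in each coordinate. By independence,
$$\mathbb E_\theta\|z-(s-\mathbb E_\theta s)\|^2\le64a^2Q^2\cdot nQ\le4\eta nQ.$$

The total variance of $s$ is at most $nQ$, so Theorem 4.1 gives $\mathbb E_\theta\|\mathbb E_\theta[s\mid Y]-\mathbb E_\theta s\|^2=O(\eta nQ)$. Therefore
$$\mathbb E_\theta\|\mathbb E_\theta[z\mid Y]\|^2\le C\eta nQ$$
for an absolute constant $C$.

We have $\partial_{\theta_q}\mathbb E_\theta f_q=\mathbb E_\theta[f_qz_q]$. Integrating by parts in each $\theta_q$, and then applying Cauchy–Schwarz,
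$$2\,\mathbb E\langle\theta,f\rangle=\mathbb E\sum_q(a^2-\theta_q^2)\,f_q\,\mathbb E_\theta[z_q\mid Y]\le a^3\sqrt Q\sqrt{C\eta nQ}=c_1\sqrt C\,a^2Q.$$
Fix $c_1$ small enough that $\mathbb E\langle\theta,f\rangle\le a^2Q/20$.

*Lower bound.* Suppose the protocol has error $\alpha$, where $2\alpha+10\sqrt n\le an/200$. With probability at least $0.89$, both $\|\hat s-s\|\le2\alpha\sqrt Q$ and $\|s-\mathbb E_\theta s\|\le10\sqrt{nQ}$. On this event $\|f-\theta\|\le a\sqrt Q/100$. In all cases $\|f-\theta\|\le2a\sqrt Q$. Hence
$$\mathbb E\langle\theta,f\rangle=\mathbb E\|\theta\|^2-\mathbb E\langle\theta,\theta-f\rangle\ge\Big(\frac13-0.01-0.22\Big)a^2Q>\frac{a^2Q}{10}.$$

This contradicts the upper bound. So $2\alpha+10\sqrt n>c_1\sqrt{n/\eta}/200$, and the theorem follows for small $c_0$. □

*Proof of Theorem 1.1.* Part 1 and the upper bound in part 2 were proved in Section 3. For $k\ge1$, a protocol with at most $k$ messages per user has $\eta\le4k/k^*$. Theorem 5.1 gives the lower bound with $c=c_0/4$. □

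### 5.2 The Leading Constant and Additive Analyzers

A second choice of $\Psi_P$ gives the exact constant. For additive protocols, it also replaces $\log(B/n)$ by $B/n$.

**Theorem 5.2.** *For every constant $\gamma>0$ there is $c>0$ such that the following holds for almost every workload. Suppose a private protocol has RMS error $\alpha\le c\sqrt n$, and that either*

- *(a) $\kappa\le c\log(B/n)$, or*
- *(b) it is a one-round additive protocol with $k\le cB/n$.*

*Then $k\ge(1-\gamma)Q/\log n$.*

*Proof.* Let $V\subseteq\mathbb R^d$ be a subspace of dimension $r$, and let $\lambda>0$. We first show that, for uniform $\varphi\in\{\pm1\}^d$,
$$\mathbb E\,e^{-\lambda\operatorname{dist}(\varphi,V)^2}\le2^{-d}e^{d/\lambda+\lambda r}. \tag{6}$$

Let $g$ be a centered Gaussian on $V$ with variance $\lambda$ in each direction. Let $\varphi_V$ be the projection of $\varphi$ onto $V$. A Gaussian integral gives
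$$\mathbb E_g\,e^{-\lambda\|\varphi-g\|^2}=\frac{e^{-\lambda\operatorname{dist}(\varphi,V)^2-\lambda\|\varphi_V\|^2/(1+2\lambda^2)}}{(1+2\lambda^2)^{r/2}}\ge e^{-\lambda\operatorname{dist}(\varphi,V)^2-d/(2\lambda)-\lambda r}.$$
Every real number is at distance at least 1 from one of $\pm1$. So for fixed $g$,
$$\mathbb E_\varphi\,e^{-\lambda\|\varphi-g\|^2}\le\Big(\frac{1+e^{-\lambda}}2\Big)^d\le2^{-d}e^{d/(2\lambda)}.$$
These two inequalities give (6).

Now assign a subspace $V_P$ to each pattern. By (6), Lemma 4.6 applies to
$$\Psi_P(\varphi)=d\ln2-d/\lambda-\lambda\dim V_P-\lambda\operatorname{dist}(\varphi,V_P)^2.$$
It yields
$$\frac{k\ln(2n)+5}Q\ge\ln2-\frac1\lambda-\lambda\zeta-\frac{6nT}B-\delta, \tag{7}$$
where
$$\zeta=\frac1d\,\mathbb E\Big[\dim V_P+\frac1Q\sum_q\operatorname{dist}(\varphi_q,V_P)^2\Big].$$

We take $\lambda=10/\gamma$, one assignment $P\mapsto V_P$ for each case, and all powers of two $T$ with $2\le T\le B$. This excludes at most a $2ne^{-n}$ fraction of workloads. Since $Q\ge\log n$, it suffices by (7) to make $\zeta$ and $nT/B$ arbitrarily small, by taking $c$ small and $n$ large.

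*Case (a).* Let $V_P$ be spanned by the eigenvectors of $K_P$ with eigenvalue below $1/2$. Then $\dim V_P\le4h_P$ and $\operatorname{dist}(\varphi,V_P)^2\le2\varphi^\top K_P\varphi$. The protocol estimates $s$ with expected squared error at most $4\alpha^2Q$. So (4) and (5) give
$$\zeta\le\frac{144(1+\kappa)}{\ln T}+\frac{8\alpha^2}n.$$
Take $T=\Theta(\sqrt{B/n})$.

*Case (b).* Each cell of $P$ gives a vector in $\mathbb R^d$, listing how many messages each entry sends in that cell. Let $V_P$ be spanned by these vectors and by the $n$ indicators of the users' blocks of entries. Then $\mathbb E\dim V_P\le(k+1)n$.

Write the estimate of $s$ as $\hat s=b_\omega+L_\omega X$. Given $\omega$, the vectors $E_i=\Phi(v_i)-L_\omega R_i$ are independent. Put $\bar E_i=E_i-\mathbb E[E_i\mid\omega]$. Then
$$\sum_i\mathbb E\|\bar E_i\|^2\le\mathbb E\|\hat s-s\|^2\le4\alpha^2Q.$$

Evaluate $\bar E_i$ at each state $u_i^t$ of the array. Subtracting the $q$-th coordinates of these values from $\varphi_q$ leaves a vector in $V_P$. Each pair $(\omega,u_i^t)$ has the law of $(\omega,U_i)$. Hence $\mathbb E\sum_q\operatorname{dist}(\varphi_q,V_P)^2\le4T\alpha^2Q$, and
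$$\zeta\le\frac{k+1}T+\frac{4\alpha^2}n.$$
Take $T=\Theta(\sqrt{(k+1)B/n})$. □

**Corollary 5.3.** *The bounds in Table 1 hold.*

*Proof.* The upper bounds are Theorems 3.2 and 3.3. The first two lower bounds follow from case (a) and $\kappa\le k$. The last follows from case (b).

A protocol with $r$ rounds and an alphabet of size at most $n$ has at most $rn$ cells. By concavity, $\kappa\le r\ln(1+k/r)$. For constant $r$, case (a) therefore applies whenever $k\le(B/n)^{c/(2r)}$. This gives the third lower bound. □

*Remark.* The limit of $1+o(1)$ messages is sharp. By Lemma 3.1 with a single block, they answer any $(1-\gamma)\log n$ queries with polylogarithmic error. For almost every workload of $(1+\gamma)\log n$ queries with $n\log n\le B\le2^n$, they have RMS error $\Omega(\sqrt n)$ in any number of rounds.

### 5.3 Data Cubes over a Dimension Table

Suppose each user holds a key into a public table with $B$ rows and $Q$ binary attributes, such as a product catalogue. The analyst wants a data cube over these attributes. Its one-dimensional cuboids already contain the workload whose columns are the rows of the table.

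If $B=o(n/\log n)$, Lemma 3.1 with $S=I$ answers these cuboids with $1+o(1)$ messages. Without using the table at all, Theorem 3.2 answers them with $O(Q/\log n)$ messages.

Now assume (1) and $Q\le\log n\cdot\log(B/n)$. For almost every table, Theorem 5.2 shows that RMS error $o(\sqrt n)$ on these cuboids requires $\Omega(Q/\log n)$ messages. Knowing that only $B$ of the $2^Q$ attribute combinations can occur thus saves at most a constant factor, even with interactive domain reduction.

## 6 Conclusions

Under (1), we have determined the message complexity of almost every counting workload up to a constant factor, along with the optimal error below that threshold. The efficient protocols for frequency estimation and range queries on large domains rely on structure that a typical workload lacks.

Two questions remain open.

1. Our $O(\log(B/n))$-message protocol uses interaction and a leader who sees the data. For one-round protocols with general analyzers and long messages, a gap remains between $\log(B/n)$ and $B/n$ when $Q$ is large. Privacy against colluding users may also raise the cost.
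2. Can one exhibit an explicit workload with $B=n^{O(1)}$ and $Q\le n^{1/4}$ that needs $\omega(1)$ messages for RMS error $o(\sqrt n)$? A factorization $W=LS$ is a linear data structure for the map $a\mapsto W^\top a$, in which each query adds up a few stored values. By Lemma 3.1, such a workload would need $\omega(1)$ probes in these data structures at space $n^{0.9}$. The cell-sampling bound is only a constant in that range [10].
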